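# SMOOTH INVEX APPROXIMATION OF A NONSMOOTH INVEX VECTOR FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $n\ge\max(6,2r-1)$. A coercive, locally Lipschitz, cone-invex function from $\mathbb R^n$ into $\mathbb R^r$, whose weak minima form a set of zero $(n-2)$-dimensional measure, is shown to be a uniform limit of $C^\infty$ invex functions with nondegenerate Lagrangians. No regularity is required of the scale function. When each Lagrangian determines a single optimal vector value, the measure hypothesis can be replaced by a topological condition which is both necessary and sufficient.

2020 *Mathematics subject classification*: primary 90C29; secondary 26B25, 49J52, 57R80.

*Keywords and phrases*: Invex function, smooth approximation, weak minimum, generalized Jacobian, thin $h$-cobordism.

## 1. Introduction

Invexity (see [3], [10]) makes Lagrangian conditions sufficient for a global minimum. Nonsmooth invex functions arise, for example, from the inner maximum of a minimax, and it is natural to replace them by smooth approximations (see [4]). However, mollifying averages the translates of a function, and these have different scale functions, so invexity may be lost. Craven and Luu [5, Proposition 3] preserve it by assuming that the scale function depends only on the difference of its arguments. They also suggest that a rank condition might serve instead, when there are more variables than functions. This paper shows that, with enough variables, a different construction preserves invexity whatever the scale function is.

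Let $Q\subset\mathbb R^r$ be a closed convex pointed cone, with dual cone $Q^*$, and let $e\in\operatorname{int}Q$. Define
$$\mathbb A:=\{\tau:\tau e=1\},\qquad \Delta:=Q^*\cap\mathbb A,\qquad \|z\|:=\max_{\tau\in\Delta}|\tau z|\quad(z\in\mathbb R^r),$$
where $\tau$ is a row vector. Then $\Delta$ is a compact convex set of dimension $r-1$. Euclidean norms are written $|\cdot|$.

A locally Lipschitz function $F:\mathbb R^n\to\mathbb R^r$ is *$Q$-invex* if, for some *scale function* $\eta$,
$$(\forall x,u)(\forall\zeta\in\partial F(u))\qquad F(x)-F(u)-\zeta\eta(x,u)\in Q, \tag{1.1}$$
where $\partial F$ is the Clarke generalized Jacobian [2]. It is *coercive* if $\min_{\tau\in\Delta}\tau F(x)\to\infty$ as $|x|\to\infty$. A point $u$ is a *weak minimum* if $F(x)-F(u)\notin-\operatorname{int}Q$ for all $x$. The weak minima form a closed set $P=P(F)$. If $F$ comprises objectives and constraints, then the functions $\tau F$ $(\tau\in\Delta)$ are the Lagrangians.

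DEFINITION 1. A coercive $C^\infty$ function $G:\mathbb R^n\to\mathbb R^r$ is *nondegenerate* if, for each $\tau\in\Delta$, the function $\tau G$ has exactly one stationary point, and at this point $\tau G''$ is positive definite and $G'$ has rank $r-1$.

Such a function is $Q$-invex (Proposition 1). The main result (Theorem 3) is that, for $n\ge\max(6,2r-1)$, a coercive $Q$-invex function is a uniform limit of nondegenerate functions if the Hausdorff measure $\mathcal H^{n-2}(P)$ is zero. This holds if the Lagrangians grow at least quadratically at their minima, or if $F$ is semialgebraic and these minima are unique. In the same dimensions, Theorems 1 and 2 give an exact criterion, for those coercive invex $F$ which are constant on the minimizing set of each Lagrangian.

Earlier results concern one function, or functions which are already smooth. Czarnecki and Rifford [6] study gradients of smooth approximations to a scalar Lipschitz function. Thoma, Shen and He [16] show that sublevel sets of suitable scalar invex functions are connected. Grüne, Sontag and Wirth [8], and Boumal, Criscitiello and Rebjock [1], obtain normal forms for smooth scalar functions by differential topology. For smooth strongly convex vector functions, Hamada et al. [9] obtain the rank condition of Definition 1 by a generic linear perturbation, when $n\ge 2r-3$.

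The method here is to replace $F$ by an explicit model on a thin tube near $P$, and to join the model to $F$ without creating a stationary point of any Lagrangian. The joining uses Quinn's thin $h$-cobordism theorem [14]. The role of simply connected complements is taken from the theory of tame embeddings (see [7]).

Below, $\mathbb D^i$ and $\mathbb S^{i-1}$ denote the unit ball and sphere of $\mathbb R^i$, and maps are continuous. A *simply connected* space is understood to be nonempty and path connected. Standard facts of topology are used as in [11] and [12].

## 2. Invex functions away from the weak minima

PROPOSITION 1. *A nondegenerate function $G$ is $Q$-invex, with a $C^\infty$ scale function.*

PROOF. Since (1.1) is a convex condition on $\eta$, local solutions can be combined by a partition of unity. So consider a neighbourhood of a point $(x_0,u_0)$. There are two alternatives at $u_0$. If $\tau G'(u_0)\ne0$ for all $\tau\in\Delta$, then separation gives $d$ with $G'(u_0)d\in-\operatorname{int}Q$. Otherwise $u_0$ is the unique minimizer of some $\tau G$, and the range of $G'(u_0)$ is $\ker\tau$.

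Let $x_0\neq u_0$. In either case some constant vector $\eta$ satisfies
$$G(x_0)-G(u_0)-G'(u_0)\eta\in\operatorname{int}Q,$$
and this persists near $(x_0,u_0)$.

Let $x_0=u_0$. There is a quadratic map $\Gamma$ with
$$\tfrac12G''(u_0)(h,h)-G'(u_0)\Gamma(h)\in\operatorname{int}Q\qquad(h\ne0).$$
In the first case, take a large multiple of $|h|^2d$. In the second, make the left side equal to $\tfrac12[\tau G''(u_0)(h,h)]e$. By Taylor's theorem, $\eta(x,u):=x-u+\Gamma(x-u)$ serves near $(u_0,u_0)$. □

DEFINITION 2. A locally Lipschitz function $H$ into $\mathbb R^r$ *rises* along a smooth vector field $Z$ on an open set $\Omega$ if, for some continuous $\beta(\cdot)>0$,
$$(\forall\tau\in\Delta)\qquad\tau H'(x)Z(x)\ge2\beta(x)\quad\text{for almost all }x\in\Omega .$$

By a partition of unity, $H$ rises along some field on $\Omega$ if it does so near each point of $\Omega$. The next result is a form of Wilson's smoothing argument [17].

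PROPOSITION 2. *Let $H$ rise along $Z$ on $\Omega$. Then each $\tau H$ increases along the trajectories of $Z$, at a rate at least $\beta$. For each continuous $\epsilon(\cdot)>0$, there is a $C^\infty$ function $\tilde H$ on $\Omega$ with*
$$\|\tilde H-H\|<\epsilon,\qquad \tau\tilde H'Z>0\quad(\tau\in\Delta).$$
*If $H$ is $C^\infty$ near a relatively closed set $C\subset\Omega$, one may take $\tilde H=H$ on $C$.*

PROOF. On a compact subset of $\Omega$, each sufficiently fine mollification $H_\alpha$ satisfies $\tau H_\alpha'Z\ge\beta$. Letting $\alpha\to0$ gives the first statement.

Let $(\psi_i)_{i\ge1}$ be a locally finite smooth partition of unity with compact supports, such that $H$ is smooth near each support which meets $C$. For these supports put $H_i:=H$. For the others, let $H_i$ be a mollification satisfying
$$\tau H_i'Z\ge\beta,\qquad \|H_i-H\|<\epsilon,\qquad |\psi_i'Z|\,\|H_i-H\|<2^{-i}\beta$$
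on the support of $\psi_i$. Then $\tilde H:=\sum\psi_iH_i$ has the required properties, because
$$\tilde H'Z=\sum\psi_iH_i'Z+\sum(\psi_i'Z)(H_i-H).\qquad\square$$

For coercive $F$, with $\tau\in\Delta$ and $\delta>0$, define
$$v(\tau):=\min\tau F,\qquad U(\tau,\delta):=\{x:\tau F(x)<v(\tau)+\delta\},\qquad w(x):=\min_{\tau\in\Delta}[\tau F(x)-v(\tau)].$$
The function $v$ is concave and continuous, and $w$ is nonnegative, locally Lipschitz and coercive.

PROPOSITION 3. *Let $F$ be $Q$-invex.*

(a) *The set $P$ consists of the points which minimize some $\tau F$ $(\tau\in\Delta)$. On $\mathbb R^n\setminus P$, the function $F$ rises along a field $Z$.*

*If $F$ is also coercive, then the following hold.*

(b) *Each $U(\tau,\delta)$ is contractible.*

(c) *For each $a>0$ there is a compact smooth $n$-manifold $N\subset\{w<a\}$, whose interior contains $\{w\le a/3\}$, such that each trajectory of $Z$ crosses $\partial N$ exactly once, transversally and outwards. Let $\pi:\mathbb R^n\setminus P\to\partial N$ be the retraction along trajectories. If $x\notin N$, then $F(x)-F(\pi x)\in Q$. If $x\in N\setminus P$, then $x$ and $\pi x$ lie in a common set $U(\sigma,a)$.*

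PROOF. (a) If $u\notin P$, choose $x$ with $F(x)-F(u)\in-\operatorname{int}Q$. By (1.1), $\zeta\eta(x,u)\in-\operatorname{int}Q$ for all $\zeta\in\partial F(u)$. Since $\partial F$ is upper semicontinuous with compact values, $F$ rises near $u$ along the constant field $-\eta(x,u)$.

If $u\in P$, then $F$ rises along no constant field near $u$. By separation, some convex combination $\sum\lambda_i\tau_i\zeta_i$ is zero, where $\tau_i\in\Delta$ and $\zeta_i\in\partial F(u)$. Apply $\lambda_i\tau_i$ to (1.1) with $\zeta=\zeta_i$, and add. Then $u$ minimizes $(\sum\lambda_i\tau_i)F$. Conversely, a minimizer of $\tau F$ is a weak minimum.

(b) Apply (a) to the scalar invex function $\tau F$. Reverse the field, and cut it off smoothly inside $U(\tau,\delta/2)$, so that it vanishes near the minimizers. The resulting forward flow preserves $U(\tau,\delta)$, and carries each compact set into it in finite time. A map of a sphere into $U(\tau,\delta)$ extends over the ball in $\mathbb R^n$, and hence also in $U(\tau,\delta)$. So this open set is contractible, by Whitehead's theorem.

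(c) By Proposition 2, the scalar function $w$ increases along trajectories at a locally uniform rate, so it rises along $Z$. Smooth it on $\mathbb R^n\setminus P=\{w>0\}$ to a function $\tilde w$ with $|\tilde w-w|<w/2$ and $\tilde w'Z>0$. Then $\tilde w$ is a proper map into $(0,\infty)$, so it takes each positive value exactly once on each maximal trajectory. Put $N:=P\cup\{\tilde w\le a/2\}$. The last two statements hold because $w(\pi x)<a$, and each $\tau F$ increases along trajectories. □

PROPOSITION 4. *Let $E\subset\mathbb R^n$ be closed, with $\mathcal H^{n-2}(E)=0$. A map $g:\mathbb D^i\to\mathbb R^n$ $(i\le2)$ can be made to miss $E$ by an arbitrarily small change, confined to points whose images lie in a prescribed neighbourhood of $E$.*

PROOF. A piecewise linear approximation $g_1$ to $g$ has its image in finitely many 2-planes. The projection of $E$ along each plane is a null set in $\mathbb R^{n-2}$. So, after a small translation, $g_1$ misses $E$. Let $\psi$ be a cutoff function, supported in the prescribed neighbourhood and equal to $1$ near $E$. If $g_1$ is close enough to $g$, then $g+\psi(g)(g_1-g)$ misses $E$. □

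## 3. Necessary conditions

A coercive function $F$ has *unique optimal values* if, for each $\tau\in\Delta$, it takes a single value $y(\tau)$ on the minimizers of $\tau F$. By compactness, $y(\cdot)$ is then continuous, and
$$\omega(\delta):=\sup\{\|F(x)-y(\tau)\|:\tau\in\Delta,\ x\in U(\tau,\delta)\}\to0\quad\text{as }\delta\to0 .$$
Consider the condition:

$$\text{(SC)}\qquad U(\tau,\delta)\setminus P\ \text{ is simply connected, for all }\tau\in\Delta\text{ and }\delta>0 .$$

By Propositions 3 and 4, a coercive invex function with $\mathcal H^{n-2}(P)=0$ satisfies (SC).

THEOREM 1. *Let $n\ge r+2$, and let $F$ be coercive and $Q$-invex, with unique optimal values. If $F$ is a uniform limit of nondegenerate functions, then* (SC) *holds.*

PROOF. Let $g:\mathbb S^{i-1}\to U(\tau,\delta)\setminus P$, where $i=0,1$ or $2$, and $\mathbb S^{-1}$ is empty. It is required to extend $g$ over $\mathbb D^i$. Choose $0<\delta'<\delta$ so that $U(\tau,\delta')$ contains the image of $g$. Then choose $a>0$ so that $w>2a$ on this image, and $\delta'+a+2\omega(2a)<\delta$.

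Take a nondegenerate $G$ with $\|G-F\|\le\beta:=a/7$, and denote its associated objects by a subscript $G$. The functions $\tau G-v_G(\tau)$ and $w_G$ differ by at most $2\beta$ from those for $F$. Let $N_G$ be given by Proposition 3(c), for this $a$. Then $g$ maps into $U_G(\tau,\delta'+2\beta)\setminus N_G$.

By the implicit function theorem, $P(G)$ is a smooth image of $\Delta$. Since $r-1<n-2$, the function $G$ satisfies (SC). Hence $g$ extends over $\mathbb D^i$ in
$$U_G(\tau,\delta'+2\beta)\setminus P(G)\subset U(\tau,\delta'+a).$$
Replace each value $x\in N_G$ of this extension by $\pi_Gx$. Both points lie in some $U_G(\sigma,a)\subset U(\sigma,2a)$, so $F$ changes by at most $2\omega(2a)$. The new extension therefore lies in $U(\tau,\delta)$. On its image $w\ge a/3-2\beta>0$, so it misses $P$. □

REMARK. Condition (SC) is not automatic. For $n\ge6$, let $M$ be a compact contractible smooth $(n-1)$-manifold whose boundary is not simply connected (see [13]). Then $\mathbb R\times\operatorname{int}M$ is diffeomorphic to $\mathbb R^n$, by [15]. Let $\phi\ge0$ be a smooth proper function on $\operatorname{int}M$ which vanishes outside an open collar, and on that collar is a function of the collar coordinate with nonzero derivative. Put
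$$F(t,m):=\big((t-1)^2+\phi(m),\ (t+1)^2+\phi(m)\big),\qquad Q:=\mathbb R^2_+,\qquad e:=(1,1).$$
Each stationary point of a Lagrangian is a minimizer, at which $F'$ has rank $1$. So $F$ is invex, and it has unique optimal values. But $U((\frac12,\frac12),1)\setminus P$ has the homotopy type of $\partial M$.

## 4. A product region around the weak minima

Throughout this section, $n\ge\max(6,2r-1)$, so that $r-1<n-2$. The function $F$ is coercive and $Q$-invex, has unique optimal values, and satisfies (SC). The following case of [14, Theorem 2.7] will be used.

THIN $h$-COBORDISM THEOREM (Quinn). *Let $Y$ be a compact, locally contractible metric space, $n\ge6$ and $\epsilon>0$. Then some $\delta>0$ has the following property. Let $W$ be a compact smooth $n$-manifold, whose boundary is the disjoint union of closed manifolds $\Sigma^0$ and $\Sigma^1$, and let $c:W\to Y$. Assume that:*

(i) *$W$ has strong deformation retractions onto $\Sigma^0$ and onto $\Sigma^1$, in which the track of each point has $c$-image of diameter less than $\delta$;*

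(ii) *for each compact polyhedral pair $(K,L)$ with $\dim K\le2$, and maps $g:K\to Y$ and $g_0:L\to W$ with $cg_0=g|_L$, there is an extension $\tilde g:K\to W$ of $g_0$ with $c\tilde g$ within $\delta$ of $g$.*

*Then there is a diffeomorphism $\Phi:\Sigma^0\times[0,1]\to W$, with $\Phi(p,0)=p$, such that each arc $\Phi(\{p\}\times[0,1])$ has $c$-image of diameter less than $\epsilon$.*

Take $Y:=F(P)=y(\Delta)$. For $z\notin Y$, let $t(z)$ be the unique minimizer over $\tau\in\Delta$ of the strictly convex function
$$\tau z-v(\tau)+\operatorname{dist}(z,Y)|\tau|^2 .$$
Put $R(z):=y(t(z))$ for $z\notin Y$, and $R(z):=z$ for $z\in Y$. If $z\to z_0\in Y$, each cluster point $t$ of $t(z)$ satisfies $tz_0=v(t)$, whence $y(t)=z_0$. Thus $R$ is a retraction of $\mathbb R^r$ onto $Y$, and $Y$ is locally contractible. Put $c:=R\circ F$.

Let $N_k$ and $\pi_k$ be given by Proposition 3(c), for a sequence $a_k\to0$. Then $\|c-F\|\to0$ uniformly on $N_k$.

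DEFINITION 3. The *size* of a subset of $\mathbb R^n$ is the diameter of its image under $F$, and the size of a map is that of its image. A sequence of sets $X_k\subset N_k$ is *$j$-fine* if:

(i) $\sup_{z\in Y}\operatorname{dist}(z,F(X_k))\to0$;

(ii) for each $\epsilon>0$ there is $\delta>0$ such that, for all large $k$, each map $\mathbb S^i\to X_k$ $(0\le i\le j)$ of size less than $\delta$ extends to a map $\mathbb D^{i+1}\to X_k$ of size less than $\epsilon$.

PROPOSITION 5. *Let $(X_k)$ be $j$-fine, and let $\epsilon>0$. There is $\delta>0$ such that the following holds for all large $k$. If $(K,L)$ is a compact polyhedral pair with $\dim K\le j+1$, and $g:K\to Y$ and $g_0:L\to X_k$ satisfy $\|Fg_0-g\|<\delta$ on $L$, then $g_0$ extends to $\tilde g:K\to X_k$ with $\|F\tilde g-g\|<\epsilon$.*

PROOF. Put $\epsilon_{j+1}:=\epsilon/4$. For $i=j,\dots,0$ in turn, choose $\epsilon_i<\epsilon_{i+1}$ so that, for large $k$, each $i$-sphere in $X_k$ of size at most $3\epsilon_i$ bounds a ball of size less than $\epsilon_{i+1}$. Put $\delta:=\epsilon_0$.

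Subdivide $K$ until the images of simplices under $g$ and $Fg_0$ have diameters less than $\delta$. By (i), define $\tilde g$ at the vertices outside $L$ so that $\|F\tilde g-g\|<\delta$ there. Extend over the remaining simplices in order of dimension. The boundary of an $(i+1)$-simplex has size at most $3\epsilon_i$, so it can be filled with size less than $\epsilon_{i+1}$. Finally, $\|F\tilde g-g\|<\epsilon_{j+1}+2\delta<\epsilon$. □

The sequence $(N_k)$ is $j$-fine for every $j$. Condition (i) holds since $P\subset N_k$. A subset of $N_k$ of size less than $\delta$ lies in some $U=U(\tau,\delta+a_k)$, whose size is at most $2\omega(\delta+a_k)$. Applying $\pi_k$ outside $N_k$ retracts $U$ onto $U\cap N_k$, which is therefore contractible.

By Proposition 5, with $L$ empty, there are maps $s_k:\Delta\to N_k$ with $\|Fs_k-y\|\to0$. They may be pushed into $\operatorname{int}N_k$, and extended to a compact neighbourhood of $\Delta$ in $\mathbb A$. Since $n\ge2(r-1)+1$, they may be taken to be smooth embeddings, by Whitney's approximation theorem. The normal bundle is trivial over a convex neighbourhood of $\Delta$. Hence an open subset of $\operatorname{int}N_k$ has coordinates $(t,\xi)$, ranging over a neighbourhood of $\Delta\times\{0\}$ in $\mathbb A\times\mathbb R^{n-r+1}$, in which $s_k(t)=(t,0)$.

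Fix a $C^\infty$ convex function $\gamma\ge0$ on $\mathbb A$ whose zero set is $\Delta$. (Write $\Delta$ as a countable intersection of halfspaces, and add sufficiently small multiples of smooth convex functions vanishing exactly on these.) In the above coordinates, define
$$D_k:=\Delta\times\{0\},\qquad T_k:=\{(t,\xi):\gamma(t)+|\xi|^2\le b_k\},\qquad W_k:=N_k\setminus\operatorname{int}T_k .$$
Let $\hat t$ be the point of $\Delta$ nearest to $t$. The numbers $b_k>0$ are chosen to tend to zero so fast that $T_k$ lies in the chart, and
$$\|F(t,\xi)-y(\hat t)\|\le\kappa_k\quad\text{on }T_k,\qquad\text{where }\kappa_k\to0. \tag{4.1}$$

PROPOSITION 6. *The sequence $(T_k)$ is $j$-fine for every $j$. The sequences $(\partial T_k)$, $(W_k)$ and $(\partial N_k)$ are $1$-fine.*

PROOF. For $z\in Y$ and $\delta>0$, the set
$$\Delta(z,\delta):=\{\tau\in\Delta:\tau z<v(\tau)+\delta\}$$
is nonempty, convex and relatively open. It contains each $\tau$ with $\|y(\tau)-z\|<\delta$, and on it $\|y(\tau)-z\|\le\omega(\delta)$. Put
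$$T_k(z,\delta):=\{(t,\xi)\in T_k:\hat t\in\Delta(z,\delta)\}.$$
By (4.1), $\|F-z\|\le\omega(\delta)+\kappa_k$ on this set. Also, each subset of $T_k$ of size less than $\delta$ lies in some $T_k(z,\delta+2\kappa_k)$. The set $T_k(z,\delta)$ is contractible, since moving $(t,\xi)$ linearly to $(\hat t,0)$ does not change $\hat t$. This proves the statement for $T_k$.

The rays from $(\hat t,0)$ through $(t,\xi)$ define a retraction $T_k\setminus D_k\to\partial T_k$ which preserves $\hat t$. By Proposition 4, $T_k(z,\delta)\setminus D_k$ is simply connected. So is its retract $T_k(z,\delta)\cap\partial T_k$. This proves the statement for $\partial T_k$, and condition (i) for $W_k$.

A small $0$-sphere or $1$-sphere in $W_k$ bounds a small ball in $N_k$. Move this ball off $D_k$ by Proposition 4, and then out of $\operatorname{int}T_k$ by the retraction just defined. The last step changes $F$ by at most $2\kappa_k$. This proves the statement for $W_k$.

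Finally, Proposition 3(c) gives
$$\|F(\pi_kx)-y(\tau)\|\le\omega(\delta)+2\omega(a_k)\qquad(x\in U(\tau,\delta)\setminus P). \tag{4.2}$$
By (SC), such points $x$ exist for every $\delta$, so (i) holds for $\partial N_k$. A $0$-sphere or $1$-sphere in $\partial N_k$ of size less than $\delta$ lies in some $U(\tau,\delta+a_k)\setminus P$, and bounds a ball there, by (SC). Apply $\pi_k$ to this ball, and use (4.2). □

The next statement is the eventual Hurewicz theorem (see [14, Section 5]). A proof is included for completeness.

PROPOSITION 7. *Let $j\ge1$ and $q:=5\cdot2^{j-1}$. Let $(A_1,B_1)\subset\dots\subset(A_q,B_q)$ be pairs of nonempty spaces. Assume that each inclusion is zero on relative homology, and that each map of $\mathbb S^0$ or $\mathbb S^1$ into $A_l$ (or $B_l$) extends over the ball in $A_{l+1}$ (or $B_{l+1}$). Then the inclusion $(A_1,B_1)\to(A_q,B_q)$ factors through a $j$-connected pair of simply connected spaces.*

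PROOF. Let $j=1$. Attach $1$-cells and then $2$-cells to $B_1$, to obtain a simply connected space $B'$ with a map into $B_3$. Treat $A_1\cup_{B_1}B'$ in the same way, to obtain $A'$ with a map into $A_5$.

Assume the result for $j$, and apply it to both halves of a chain of length $2q$. This gives $j$-connected pairs $(A',B')$ and $(A'',B'')$, with a map between them which is zero on relative homology. By the relative Hurewicz theorem, it is zero on $\pi_{j+1}$.

For a representative $\alpha$ of each element of $\pi_{j+1}(A',B')$, attach a $(j+1)$-cell to $B'$ along the boundary of $\alpha$. Then attach a $(j+2)$-cell to the larger space, along the sphere formed by $\alpha$ and this cell. The map into $(A'',B'')$ extends over these cells. The new spaces are simply connected, and their relative homology vanishes up to degree $j+1$. So the new pair is $(j+1)$-connected. □

PROPOSITION 8. *For each $\epsilon>0$ and all large $k$, there is a diffeomorphism $\Phi:\partial T_k\times[0,1]\to W_k$, with $\Phi(p,0)=p$, such that each arc $\Phi(\{p\}\times[0,1])$ has size less than $\epsilon$.*

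PROOF. Apply Proposition 5 to the sequence $(T_k)$, with $(K,L)=(N_k,T_k)$ and $g=c$. This gives retractions $N_k\to T_k$ which change $F$ by amounts tending to zero. Apply it next to the sequence $(N_k)$, with
$$K=N_k\times[0,1],\qquad L=(N_k\times\{0,1\})\cup(T_k\times[0,1]),\qquad g(x,s)=c(x).$$
This gives strong deformation retractions $h_k$ of $N_k$ onto $T_k$, whose tracks have sizes tending uniformly to zero.

Fix $z\in Y$, and write $X[\delta]:=\{x\in X:\|F(x)-z\|<\delta\}$. Let $\Sigma_k$ denote either $\partial T_k$ or $\partial N_k$. It will be shown that
$$H_*(W_k[\delta],\Sigma_k[\delta])\to H_*(W_k[2\delta],\Sigma_k[2\delta])\quad\text{is zero} \tag{4.3}$$
whenever the tracks of $h_k$ have size less than $\delta$.

For $\Sigma_k=\partial T_k$, excision replaces the pairs in (4.3) by $(N_k[\delta],T_k[\delta])$ and $(N_k[2\delta],T_k[2\delta])$. Then $h_k$ deforms the inclusion to a map into $T_k[2\delta]$.

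For $\Sigma_k=\partial N_k$, put $M:=N_k\setminus T_k$. This is an oriented manifold with boundary $\partial N_k$. A collar of $\partial T_k$, Lefschetz duality and excision give
$$H_i(W_k[\delta],\partial N_k[\delta])\cong H_c^{n-i}(M[\delta])=\varinjlim_{C}H^{n-i}(N_k,N_k\setminus C),$$
where $C$ runs over the compact subsets of $M[\delta]$. These identifications commute with increasing $\delta$. Given $C$, let $C'$ be the set of points whose tracks under $h_k$ meet $C$. Then $C'$ is compact, and $C\subset C'\subset M[2\delta]$. The homotopy $h_k$ deforms the inclusion
$$(N_k,N_k\setminus C')\to(N_k,N_k\setminus C),$$
through maps of pairs, to a map into $T_k\subset N_k\setminus C$. So this inclusion is zero on cohomology, and (4.3) follows.

Now let $\epsilon'>0$ and $q:=5\cdot2^{n-1}$. Put $\delta_q:=\epsilon'/3$, and choose $\delta_{q-1},\dots,\delta_1$ in turn, with $\delta_l\le\delta_{l+1}/2$. By Proposition 6 and (4.3), they can be chosen so that the pairs $(W_k[\delta_l],\Sigma_k[\delta_l])$ satisfy Proposition 7 with $j=n$, for all large $k$ and all $z\in Y$. For large $k$, each subset of $W_k$ of size less than $\delta':=\delta_1/2$ lies in some $W_k[\delta_1]$. Consequently:

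(4.4) For each $\epsilon'>0$ there is $\delta'>0$ such that, for all large $k$, each map $(\mathbb D^i,\mathbb S^{i-1})\to(W_k,\Sigma_k)$ $(0\le i\le n)$ of size less than $\delta'$ can be deformed in $W_k$ into $\Sigma_k$, keeping $\mathbb S^{i-1}$ fixed, by a homotopy of size less than $\epsilon'$.

Triangulate $(W_k,\Sigma_k)$ finely, and construct a strong deformation retraction onto $\Sigma_k$ by induction over the simplices. When it is defined on the boundary of a simplex $\sigma$, apply (4.4) to the ball $(\sigma\times\{0\})\cup(\partial\sigma\times[0,1])$, to extend it over $\sigma\times[0,1]$. There are $n+1$ stages, and their tolerances are chosen in reverse order, as in Proposition 5. Thus the tracks have any prescribed small size, once $k$ is large.

Since $\|c-F\|\to0$ on $W_k$, hypothesis (i) of the thin $h$-cobordism theorem holds for large $k$. Hypothesis (ii) follows from Propositions 5 and 6. That theorem, applied with $\epsilon/2$, gives $\Phi$. □

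## 5. Sufficient conditions

THEOREM 2. *Let $n\ge\max(6,2r-1)$, and let $F$ be coercive and $Q$-invex, with unique optimal values. Then $F$ is a uniform limit of nondegenerate functions if and only if* (SC) *holds.*

PROOF. Necessity is Theorem 1. Assume (SC), and let $\epsilon>0$.

*The model.* Extend $v$ to a concave function on $\mathbb A$ by $v(t):=\min_{z\in Y}tz$. As $t\to\tau\in\Delta$, the minimizing points $z$ tend to $y(\tau)$. Let $\tilde v$ be a fine mollification of $v$, minus a small positive multiple of $|t|^2$. Then $B(t):=-\tilde v''(t)$ is positive definite. Define $\tilde y(t)\in\mathbb R^r$ by
$$\tau\tilde y(t)=\tilde v(t)+\tilde v'(t)(\tau-t)\qquad(\tau\in\mathbb A).$$
Uniformly for $t,\tau\in\Delta$, the two terms on the right approximate $ty(t)$ and $(\tau-t)y(t)$. So it may be assumed that $\|\tilde y-y\|<\epsilon$ on $\Delta$.

Choose $k$ so large that Proposition 8 applies and, using (4.1) and $b_k\to0$,
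$$\big\|\tilde y(t)+|\xi|^2e-F(t,\xi)\big\|<2\epsilon\quad\text{on }T_k. \tag{5.1}$$
Omit the subscript $k$, and define
$$G_0(t,\xi):=\tilde y(t)+(|\xi|^2-4\epsilon)e .$$
For $\tau\in\mathbb A$, the gradient of $\tau G_0$ is $(B(t)(t-\tau),2\xi)$. So the only stationary point of $\tau G_0$ is $(\tau,0)$, and the Hessian there is positive definite. At a point $(t,0)$ these gradients span a space of dimension $r-1$, so $G_0'$ has rank $r-1$.

Consider the field $Z_0:=(B(t)^{-1}\nabla\gamma(t),\xi)$. For $\tau\in\Delta$, convexity of $\gamma$ gives
$$\tau G_0'Z_0=\langle\nabla\gamma(t),t-\tau\rangle+2|\xi|^2\ge\gamma(t)+2|\xi|^2 .$$
Hence $G_0$ rises along $Z_0$ off $D$. The derivative of $\gamma(t)+|\xi|^2$ along $Z_0$ is also positive off $D$, so $Z_0$ points transversally out of $T$.

*The joining.* For $p\in\partial T$, put $d(p):=F(\Phi(p,1))-G_0(p)$. By (5.1) and Proposition 8, $\|d(p)-4\epsilon e\|<3\epsilon$. Hence $\tau d(p)>\epsilon$ for all $\tau\in\Delta$.

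Let $\lambda$ be an increasing diffeomorphism of $[0,1]$ with $\lambda'(0)=\lambda'(1)=\Lambda$. Define $G_1:=G_0$ on $T$, $G_1:=F$ outside $N$, and
$$G_1(\Phi(p,s)):=G_0(p)+\lambda(s)d(p)\quad\text{on }W .$$
Then $G_1$ is locally Lipschitz, and $\|G_1-F\|\le7\epsilon$. It rises along $Z_0$ in $(\operatorname{int}T)\setminus D$, along $\partial/\partial s$ in $\operatorname{int}W$, and along $Z$ outside $N$.

It remains to consider $\partial W$. Use the field $Z_0$ near $\partial T$, and $Z$ near $\partial N$. In $W$, near these boundaries, both fields have $s$-component at least some $\alpha>0$. So, almost everywhere there, the derivative of $\tau G_1$ along them is at least $\alpha\epsilon\lambda'(s)-C$. The constant $C$ bounds the contribution from the variables $p$. It does not depend on $\lambda$, because $0\le\lambda\le1$. For large $\Lambda$, therefore, $G_1$ rises along a single field on both sides of each component of $\partial W$.

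Thus $G_1$ rises along some field on $\mathbb R^n\setminus D$. Smooth it there by Proposition 2, with error less than $\epsilon$, leaving it unchanged near $D$. The result is a coercive $C^\infty$ function $G$, with $\|G-F\|\le8\epsilon$. No $\tau G$ has a stationary point off $D$, and $G=G_0$ near $D$. So $G$ is nondegenerate. □

THEOREM 3. *Let $n\ge\max(6,2r-1)$, and let $F:\mathbb R^n\to\mathbb R^r$ be locally Lipschitz and $Q$-invex, with $\mathcal H^{n-2}(P)=0$.*

(a) *If $F$ is coercive, then it is a uniform limit on $\mathbb R^n$ of nondegenerate functions.*

(b) *If $\tau_0F$ is coercive for one $\tau_0\in\Delta$, then there are nondegenerate functions $G_k$, with $G_k(x)-F(x)\in Q$ for all $x$, which tend to $F$ uniformly on compact sets.*

PROOF. (a) Choose linearly independent $\tau_1,\dots,\tau_r\in\Delta$, and put $\rho(z):=\sum\exp(\tau_iz)$. Then $\rho$ is strictly convex, and $\rho'(z)\in Q^*$. Let $\chi$ be a smooth bounded nondecreasing function, equal to the identity near the compact set $\rho(F(P))$. For $\epsilon>0$, put
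$$H(z):=z+\epsilon\chi(\rho(z))e,\qquad F_1:=H\circ F .$$
Then $F_1$ is coercive, and tends uniformly to $F$ as $\epsilon\to0$. Both $H$ and its derivatives preserve the orders defined by $Q$ and $\operatorname{int}Q$, so $P(F_1)\subset P$. Since $H$ is a local diffeomorphism, $\partial F_1(u)=H'(F(u))\,\partial F(u)$.

To check that $F_1$ is invex, first let $u\notin P$. As in Proposition 3(a), some $d$ satisfies $\zeta d\in-\operatorname{int}Q$ for all $\zeta\in\partial F(u)$, and a large multiple of $d$ serves in (1.1) for $F_1$. Now let $u\in P$. Given $x$, let $x'$ minimize $\tau_1F$ subject to $F(x)-F(x')\in Q$. Then $x'\in P$. Writing $\ge$ for the order defined by $Q$, convexity of $\rho$ gives
$$F_1(x)-F_1(u)\ge F_1(x')-F_1(u)\ge H'(F(u))[F(x')-F(u)]\ge H'(F(u))\,\zeta\eta(x',u)$$
for all $\zeta\in\partial F(u)$. So $F_1$ is invex.

Let $u$ and $x$ both minimize $\tau F_1$. They lie in $P$, and $0\in\sigma\,\partial F(u)$, where $\sigma:=\tau+\epsilon\rho'(F(u))\in Q^*$. By (1.1), $\sigma[F(x)-F(u)]\ge0$. Strict convexity of $\rho$ then gives $\tau F_1(x)>\tau F_1(u)$, unless $F(x)=F(u)$. So $F_1$ has unique optimal values. It satisfies (SC), since $\mathcal H^{n-2}(P(F_1))=0$, and Theorem 2 applies.

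(b) Put $F_k:=F+\phi_k(\tau_0F)e$, where $\phi_k$ is smooth, convex and nondecreasing, and vanishes on $(-\infty,k]$. Since $\tau_0F$ has compact sublevel sets, $\phi_k$ can be chosen to grow so fast that $F_k$ is coercive. The last two inequalities in the chain above show that $F_k$ is invex with the same $\eta$. Also $P(F_k)\subset P$. By (a), some nondegenerate function lies within $1/k$ of $F_k$. Add $e/k$ to it, to obtain $G_k$. □

COROLLARY. *The hypothesis $\mathcal H^{n-2}(P)=0$ of Theorem 3 holds in each of the following cases:*

(i) *whenever $u$ minimizes $\tau F$ $(\tau\in\Delta)$, there is $\mu>0$ such that $\tau F(x)\ge\tau F(u)+\mu|x-u|^2$ for all $x$ near $u$;*

(ii) *$F$ is semialgebraic, and each $\tau F$ $(\tau\in\Delta)$ has at most one minimizer.*

PROOF. It suffices to show that $P$ has Hausdorff dimension at most $r-1$.

In case (i), fix an integer $j$ and a ball of diameter $1/j$. Let $u$ and $u'$ in this ball minimize $\tau F$ and $\tau'F$, each with growth constant $1/j$ up to distance $1/j$. Adding the two growth inequalities gives
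$$(2/j)|u-u'|^2\le(\tau-\tau')[F(u')-F(u)]\le C|\tau-\tau'|\,|u-u'| .$$
So such points form a Lipschitz image of a subset of $\Delta$. Countably many of these images cover $P$.

In case (ii), the weights $\tau\in\mathbb A$ for which $\tau F$ has a unique minimizer form a semialgebraic set. The minimizer is a semialgebraic function of $\tau$, and its image contains $P$. □

REMARK. The number $2r-1$ cannot be replaced by $2r-4$. Let $r\ge6$ and $m:=r-2$. For $(a,b)\in\mathbb R^m\times\mathbb R^m$, put
$$F(a,b):=\big(\tfrac12|a|^2+\tfrac12|b|^2,\ -\tfrac12\langle a,b\rangle,\ -a\big),\qquad \Delta:=\{(1,s,\theta):0\le s\le1,\ |\theta|\le1\},$$
with $e:=(1,0,0)$ and $Q$ the cone dual to $\Delta$. The Lagrangians are uniformly strongly convex, and $P$ has dimension at most $m+1<2m-2$.

The minimizers for $s=0$ and $s=1$ are $x_0(\theta)=(\theta,0)$ and $x_1(\theta)=(\frac43\theta,\frac23\theta)$. Hence $(\theta,\theta')\mapsto x_0(\theta)-x_1(\theta')$ is a linear isomorphism. For a nondegenerate $G$ close to $F$, the corresponding map would be continuous and uniformly close to this one. By Brouwer's theorem it would have a zero. Two independent weights would then share a stationary point, so that $G'$ would have rank at most $r-2$ there, a contradiction.

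The cases $n=2r-3$, $n=2r-2$ and $n\le5$ are not decided here.

## 6. Lagrangian conditions for the smoothed problem

Let $F=(f,g)$ and $Q=Q_0\times S$, and fix a weight $0\ne\theta\in Q_0^*$. Consider the problem:

$$\text{(MP)}\qquad \text{MIN}_x\ \theta f(x)\quad\text{subject to}\quad -g(x)\in S .$$

THEOREM 4. *Let $n\ge\max(6,2r-1)$, and let $F$ be $Q$-invex, with $\mathcal H^{n-2}(P)=0$. Assume that $\theta f$ is coercive, and that $-g(x^\circ)\in\operatorname{int}S$ for some $x^\circ$. Let $G_k=(f_k,g_k)$ be given by Theorem 3*(b). *Then, for large $k$, the conditions*
$$\theta f_k'(x)+\lambda g_k'(x)=0,\qquad\lambda g_k(x)=0,\qquad\lambda\in S^*,\qquad -g_k(x)\in S \tag{6.1}$$
*have exactly one solution $(x_k,\lambda_k)$. Moreover:*

(a) *$x_k$ is the unique global minimizer of the smoothed problem, $g_k'(x_k)$ is surjective, and the Hessian of $\theta f_k+\lambda_kg_k$ at $x_k$ is positive definite;*

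(b) *the sequence $(x_k,\lambda_k)$ is bounded, and at each cluster point $(\bar x,\bar\lambda)$, the point $\bar x$ solves* (MP), *with $0\in\partial(\theta f+\bar\lambda g)(\bar x)$ and $\bar\lambda g(\bar x)=0$.*

PROOF. For large $k$, $-g_k(x^\circ)\in\operatorname{int}S$. So the smoothed problem has a minimizer, by coercivity, and the Fritz John conditions hold there. If the multiplier of the objective were zero, this point would minimize $\lambda g_k$ for some $0\ne\lambda\in S^*$, with value $0$. But $\lambda g_k(x^\circ)<0$. So (6.1) has a solution.

For any solution $(x_k,\lambda_k)$, nondegeneracy gives
$$\theta f_k(x)+\lambda_kg_k(x)>\theta f_k(x_k)\qquad(x\ne x_k). \tag{6.2}$$
So $x_k$ is the unique minimizer. The left null space of $G_k'(x_k)$ is spanned by $(\theta,\lambda_k)$, and $\theta\ne0$. Hence $g_k'(x_k)$ is surjective, and $\lambda_k$ is unique. The Hessian is positive definite by Definition 1.

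Since $\theta f(x_k)\le\theta f_k(x_k)\le\theta f_k(x^\circ)$, the points $x_k$ are bounded. Putting $x=x^\circ$ in (6.2) bounds $\lambda_k$. In the limit, $\bar x$ is feasible, $\bar\lambda g(\bar x)=0$, and $\theta f(x)+\bar\lambda g(x)\ge\theta f(\bar x)$ for all $x$. This proves (b). □

REMARKS. Let $Q_0$ be an orthant, let $g$ be continuously differentiable, and let $f_i(x)=\max_y\phi_i(x,y)$. Here $y$ runs over a compact set, and $\phi_i$ and its gradient in $x$ are continuous. Suppose that $(\phi(\cdot,y),g)$ is $Q$-invex, with a scale function independent of $y$. Then $(f,g)$ is $Q$-invex, because each generalized gradient of $f_i$ is a convex combination of active gradients [2, Section 2.8]. So, under its other hypotheses, Theorem 4 applies to the outer problem of such a minimax. Invexity of the smoothed problem, and independence of its constraint gradients, are then consequences of the construction.

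The construction treats one function at a time. It does not provide a smoothing of the inner problem which depends smoothly on the outer variable, and it gives no bounds for the derivatives of $G_k$.
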